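\documentclass{article}
\usepackage{times,latexsym,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fc}{\hat{p}}
\newcommand{\past}{\mathcal{F}}
\newcommand{\blocks}{\mathcal{G}}
\newcommand{\rates}{\boldsymbol{\eta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Ensembles Must Grow:\\ The State Dimension of Stable Adaptation to Non-stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Growing ensembles follow a non-stationary time series by adding experts as data arrive, so their state grows without limit. We ask whether a single recursive model, with a fixed number of state variables but otherwise arbitrary, could do as well. It cannot, unless its forecasts are extremely sensitive to small revisions of the data. For a bounded scalar series under squared error, every stable forecaster with $k$ real state variables has regret at least $n^{1/(k+1)}$, up to logarithmic factors, against a level which shifts once in $n$ steps. The recursion may be nonlinear and time-varying, and the bound already holds in expectation for independent observations. An ensemble of $k$ exponential smoothers attains the exponent for every $k$. Consequently the number of state variables needed for stable forecasting with polylogarithmic regret is of order $\ln n/\ln\ln n$, whereas one is enough if the level never shifts.
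\end{abstract}

\section{Introduction}

Most forecasting methods in routine use are recursions of fixed size. Exponential smoothing, ARMA and Kalman filters, least squares with an adaptive forgetting factor, and recurrent networks all carry a vector of numbers from one period to the next. They revise it when an observation arrives and read the next forecast from it. When the series turns out to be non-stationary, the usual response is to look for a better recursion.

Shalizi, Jacobs, Klinkner and Clauset \cite{SJKC} argued for a different response. They add a newly fitted model to an ensemble at regular intervals, and combine the models with a variant of the fixed shares algorithm \cite{HW}. Their theorem bounds the tracking regret of this combination. Their larger claim is methodological: for a system which keeps changing, one should stop looking for a single model and use a growing collection of imperfect ones.

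An upper bound cannot establish such a claim. Nor can a lower bound for methods which restart and discard copies of a base learner, since a well-designed recursion need not resemble an ensemble. It might tune its own memory length, use the same variables for different time scales at different times, or superpose several statistics in one number. To show that growth is necessary we have to rule out all such devices at once.

We do this for the simplest non-stationary problem, forecasting a scalar series whose level occasionally shifts. A forecaster will be described by two numbers. Its {\bf dimension} $k$ is the number of real variables it retains about the past. Its {\bf gain} $L$ is the largest factor by which it can amplify a revision of the data, measured in Euclidean norm. Informally, we call it stable if $L$ is bounded or grows polylogarithmically with $n$. The running mean has $k=1$, $L\leq 2$, and regret $O(\ln n)$ against a constant level. Once the level may shift a single time, the regret $R$ of any forecaster satisfies
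\begin{equation}
R+L^2\ln n\;\geq\; c\,\frac{n^{1/(k+1)}}{k^2L^4\ln^2 n},
\label{eqn:headline}
\end{equation}
where $c>0$ is an absolute constant. A recursion of fixed size therefore has either polynomial regret or polynomial gain.

The exponent is exact. We construct an ensemble of $k$ exponential smoothers which has dimension $k$, gain at most 2, and regret $O(k\,n^{1/(k+1)}\ln^3 n)$ on every sequence. With $m$ shifts, $n^{1/(k+1)}$ becomes $m(n/m)^{1/(k+1)}$ in both bounds.

The lower bound comes from watching the forecaster while nothing is changing. A shift of any size might begin at any moment, so even on pure noise the forecaster has to keep accumulating evidence at every time scale. We linearize it along one noise path and show that each state variable can do this work for only a limited range of scales.

\S\ref{sec:setting} defines dimension and gain. \S\ref{sec:lower} proves the lower bound, and \S\ref{sec:upper} gives the ensemble which attains it. \S\ref{sec:example} applies the results to familiar forecasters. \S\ref{sec:discussion} describes earlier work and what remains open.

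\section{Setting and Notation}
\label{sec:setting}

We work with individual sequences \cite{CBL}. At each time $t=1,\ldots,n$ the forecaster issues a real number $\fc_t$, which is a deterministic function of $y_1^{t-1}=(y_1,\ldots,y_{t-1})$. It then sees $y_t\in[-1,1]$. It may know the horizon $n\geq2$. Its {\bf tracking regret} against $m$ switches is
\begin{equation}
R_m=\sup_{y,\,u}\ \sum_{t=1}^n(y_t-\fc_t)^2-\sum_{t=1}^n(y_t-u_t)^2 ,
\end{equation}
where $y$ ranges over $[-1,1]^n$, and $u$ over the sequences in $[-1,1]^n$ which change value at most $m$ times.

The forecaster has {\bf dimension} at most $k$ if for each $t$ there is a state map $x^{(t)}:[-1,1]^t\to\R^k$ with the following two properties.
\begin{enumerate}
\item Two histories with the same state lead to the same forecasts at all later times, whenever they are followed by the same observations.
\item The map is continuous on an open set of full Lebesgue measure.
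\end{enumerate}
This covers every recursion $x^{(t)}=F_t(x^{(t-1)},y_t)$, $\fc_{t+1}=H_t(x^{(t)})$ with continuous $F_t$. The maps can depend on $t$ and $n$ in any way, and arithmetic is exact. A discrete memory of any size is free when $k\geq1$, provided it is locally constant almost everywhere, because $\R^k$ contains countably many disjoint copies of itself.

The forecaster has {\bf gain} at most $L$ if its whole sequence of forecasts satisfies
\begin{equation}
\|\fc(y)-\fc(\tilde y)\|\leq L\|y-\tilde y\|\qquad\text{for all }y,\tilde y\in[-1,1]^n .
\end{equation}
This is the incremental gain of control theory \cite{Zames}. It concerns only inputs and outputs, so it does not depend on how the state is represented. It places no limit on the length of the forecaster's memory.

Norms are Euclidean throughout. Intervals of time such as $(s,t]$ are sets of integers. Unadorned $c$ and $C$ denote positive absolute constants.

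\subsection{The basic forecasters}

\paragraph{The running mean} Forecasting $y_t$ by the average of $y_1^{t-1}$, with $\fc_1=0$, gives $R_0=\sup_y\sum_t(y_t-\fc_t)^2/t\leq4(1+\ln n)$. The dimension is 1, and the gain is at most 2 by Hardy's inequality. However, $R_1$ is linear in $n$.

\paragraph{The exponential smoother} The update $x\leftarrow x+\eta(y_t-x)$, with $0<\eta\leq1$ and forecast $x$, has dimension 1 and gain at most 1. It loses about $\eta$ per step by following noise, and about $1/\eta$ in recovering from a shift. The best choice of $\eta$ makes $R_1$ of order $\sqrt n$.

\paragraph{Weighted ensembles} If $q$ experts are alive, each with $r$ continuously updated state variables and one weight, then the dimension is at most $q(r+1)$. The growing ensemble of \cite{SJKC} has $q\approx n/\tau$, where $\tau$ is the time between additions.

\section{Forecasters with Bounded State}
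\label{sec:lower}

\subsection{The lower bound}

\begin{theorem}
\label{thm:lower}
Let $k,m\geq1$, $L\geq1$ and $N=\lfloor n/m\rfloor\geq2$. For every forecaster with dimension at most $k$ and gain at most $L$, there is a series of independent observations, whose means $u_t$ switch at most $m$ times, such that
\begin{equation}
R_m\;\geq\;\E\sum_{t=1}^n(\fc_t-u_t)^2\;\geq\;\frac m2\left(c\,\frac{N^{1/(k+1)}}{k^2L^4\ln^2N}-L^2\ln N\right).
\label{eqn:lower}
\end{equation}
\end{theorem}

{\em Comment:} The first inequality holds because, for independent observations, the middle term is the expected regret against $u$. The content is in the second inequality, which involves no adversarial noise.

Let $\Phi$ be the standard normal distribution function. The series we use are
\[
y_t=2\Phi(g_t)-1,\qquad g_t\sim N(\mu_t,1)\text{ independently},\qquad 0\leq\mu_t\leq1 .
\]
The mean of $y_t$ is $\vartheta(\mu_t)$, where $\vartheta(\mu)=2\Phi(\mu/\sqrt2)-1$. This function is concave on $[0,1]$, with $\vartheta(0)=0$ and $\vartheta(1)>1/2$, so $\vartheta(\mu)\geq\mu/2$ there. The map $2\Phi-1$ is a 1-Lipschitz diffeomorphism from $\R$ onto $(-1,1)$. We may therefore regard the forecaster as a function of $g$, with the same bounds on dimension and gain.

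Until \S\ref{sec:finish} we consider one stretch of $N$ consecutive times, relabelled $1,\ldots,N$. Earlier observations have arbitrary fixed means $\mu_t$ and form part of every history. Later times are discarded. Write $\past_t$ for the $\sigma$-field of the history through time $t$.

Under $\Prob$, with expectation $\E$, all the $\mu_t$ in the stretch are zero. For integers $0\leq s<N$ and $1\leq h\leq N$, let $\E_{s,h}$ be the expectation when $\mu_t=0$ on $(0,s]$ and $\mu_t=h^{-1/2}$ on $(s,N]$. Let $\rho$ be the largest expected value of $\sum_{t=1}^N(\fc_t-\vartheta(\mu_t))^2$ among these $N^2+1$ laws. We will bound $\rho$ from below.

\subsection{Linearizing the forecaster}

A {\bf chain} on an interval $I=(a,a']$ is a family of linear subspaces $K_t\subseteq\R^{(a,t]}$, $t\in I$, such that for $t<t'$ restriction to $(a,t]$ maps $K_{t'}$ into $K_t$. Its {\bf rank} is $\max_t\dim K_t$.

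For a history $w$ through time $t$, let $K_t(w)$ be the span of the vectors
\[
\left(\frac{\partial\fc_s}{\partial g_1},\ldots,\frac{\partial\fc_s}{\partial g_t}\right)(w,z),
\]
over all $s>t$ and all continuations $z$ such that $\fc$ is differentiable at $(w,z)$. To first order, these are the features of the past which can still affect a forecast.

\begin{lemma}
\label{lem:rank}
For almost every path $g$, the spaces $K_t$ along $g$ form a chain on $(0,N]$ of rank at most $k$.
\end{lemma}

\paragraph{Proof} Restricting a generator of $K_{t'}$ gives a generator of $K_t$, so the spaces form a chain.

Almost every history $w$ has a neighborhood on which the state map is continuous. Suppose that for such a $w$ there are $k+1$ independent generators, coming from pairs $(s_i,z_i)$. Define $f(v)=(\fc_{s_i}(w+v,z_i))_{i\leq k+1}$, where $v$ perturbs coordinates $1,\ldots,t$. Then $f$ is differentiable at 0, and $f'(0)$ is injective on some subspace of dimension $k+1$.

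Take a small sphere about 0 in that subspace. The Borsuk--Ulam theorem \cite{Matousek} says that a continuous map from the $k$-sphere to $\R^k$ agrees at some pair of antipodal points. So there is a $v$ on the sphere for which $w+v$ and $w-v$ have the same state. Hence $0=f(v)-f(-v)=2f'(0)v+o(\|v\|)$. For a small enough sphere this contradicts injectivity. $\Box$

\subsection{Low error forces sensitivity at every scale}

Call a chain on $I$ {\bf $(M,L,\epsilon)$-alert} if the following holds for every integer $h\geq1$ and every interval $(s,s+Mh]\subseteq I$. There are at most $M$ triples $(t_i,\omega_i,\phi_i)$ such that
\begin{itemize}
\item $s<t_i$ and $t_i+h\leq s+Mh$;
\item the vectors $\omega_i$ are orthonormal, and $\omega_i$ is supported in $(s,t_i]$;
\item $\phi_i\in K_{t_i+h}$ and $\|\phi_i\|\leq L$;
\item $\sum_i\langle\phi_i,\omega_i\rangle^2\geq\epsilon^2$.
\end{itemize}
In words, during any $Mh$ steps the forecaster takes in a definite amount of information and holds it for at least $h$ steps.

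\begin{lemma}
\label{lem:alert}
There is an integer $M$ with
\[
1600L^2\leq M\leq CL^2(\rho+L^2\ln N)\ln N
\]
such that, with $\Prob$-probability at least $1/4$, the chain along $g$ is $(M,L,1/10)$-alert.
\end{lemma}

\paragraph{Proof} {\em Step 1: conditional errors.} Put
\[
\Delta_{s,h}=\E_{s,h}\bigg[\Big(\sum_{t=s+1}^N\big(\fc_t-\vartheta(h^{-1/2})\big)^2\Big)^{1/2}\,\bigg|\,\past_s\bigg].
\]
Let $X$ be the maximum of all the $\Delta_{s,h}$ and of $(\sum_{t=1}^N\fc_t^2)^{1/2}$. Each of these $N^2+1$ variables is an $L$-Lipschitz function of $g$. Each has $\Prob$-mean at most $\sqrt\rho$, because $\E$ and $\E_{s,h}$ agree on $\past_s$.

An $L$-Lipschitz function $f$ of independent unit-variance Gaussians satisfies $\E e^{\lambda(f-\E f)}\leq e^{\lambda^2L^2/2}$ and has variance at most $L^2$ \cite{BLM}. It follows that $\E X\leq\sqrt\rho+L\sqrt{2\ln(N^2+1)}$. Since $X$ is itself $L$-Lipschitz, $\E X^2\leq2\rho+12L^2\ln N$.

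Set $r^2=4\rho+24L^2\ln N$ and $A=\lceil2500r^2\rceil$. Call a time $s$ {\em regular} if $\E[X^2\mid\past_s]\leq r^2$. By Doob's maximal inequality, all times are regular with probability at least $1/2$.

{\em Step 2: postponing the shift by one block.} Fix $s$ and $h$ with $s+(A+1)h\leq N$. Divide the window $(s,s+(A+1)h]$ into blocks of length $h$. Block $i$ ends at $t_i=s+ih$, and we put $t_0=s$. Let $\omega_i$ equal $h^{-1/2}$ on block $i$ and zero elsewhere. Thus shifting the mean of block $i$ adds the unit vector $\omega_i$ to $g$.

Abbreviate $\past_{t_i}$ by $\blocks_i$ and $\E_{t_i,h}$ by $\E_i$. Put $a_l=\langle\fc,\omega_l\rangle$, and for $0\leq i\leq A$ define
\[
T_i=\sum_{l=i+2}^{A+1}a_l,\qquad V_i=\E_i[T_i\mid\blocks_i].
\]
So $V_i$ is the expected response to a shift starting after block $i$, leaving out the first shifted block. We have $V_A=0$. With $\beta=\sqrt h\,\vartheta(h^{-1/2})\geq1/2$, the Cauchy--Schwarz inequality gives
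\begin{equation}
|V_i-\beta(A-i)|\leq\sqrt A\,\Delta_{t_i,h}\leq\sqrt A\,X .
\label{eqn:response}
\end{equation}

For $1\leq i\leq A$, take the gradient of $T_i/\sqrt A$ in coordinates $1,\ldots,t_{i+1}$. Average it over the observations after $t_{i+1}$, drawn with mean $h^{-1/2}$, and call the result $\phi_i$. This vector is $\blocks_{i+1}$-measurable. Its norm is at most $L$, since $T_i$ is $L\sqrt A$-Lipschitz.

By the theorems of Rademacher and Fubini, for almost every history $\fc$ is differentiable at almost every continuation. As $T_i$ involves only forecasts for times after $t_{i+1}$, we get $\phi_i\in K_{t_i+h}$ almost surely. Put $Z_i=\langle\phi_i,\omega_i\rangle^2\leq L^2$.

For $0\leq\lambda\leq1$, let $\E^\lambda$ be the expectation when block $i$ has mean $\lambda h^{-1/2}$ and all later observations have mean $h^{-1/2}$. This interpolates between $\E_i$ and $\E_{i-1}$. Now $T_{i-1}=T_i+a_{i+1}$ and $\E[V_i\mid\blocks_{i-1}]=\E_i[T_i\mid\blocks_{i-1}]$. Integrating the derivative of $T_i$ in direction $\omega_i$ therefore gives
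\[
V_{i-1}-\E[V_i\mid\blocks_{i-1}]=\sqrt A\int_0^1\E^\lambda[\langle\phi_i,\omega_i\rangle\mid\blocks_{i-1}]\,d\lambda+\E_{i-1}[a_{i+1}\mid\blocks_{i-1}].
\]
Given $\blocks_{i-1}$, both variables on the right depend only on blocks $i$ and $i+1$. On those blocks each of the laws differs from $\Prob$ by a translation of squared norm at most 2. Its likelihood ratio thus has second moment at most $e^2$. By Cauchy--Schwarz,
\begin{equation}
V_{i-1}-\E[V_i\mid\blocks_{i-1}]\leq e\sqrt{A\,\E[Z_i\mid\blocks_{i-1}]}+e\sqrt{\E[a_{i+1}^2\mid\blocks_{i-1}]} .
\label{eqn:hybrid}
\end{equation}

{\em Step 3: one window.} Say that the window {\em succeeds} if $\sum_{i=1}^AZ_i\geq1/100$. Suppose $s$ is regular, and let $\pi$ be the probability of success given $\past_s$. We claim that $\pi>1/(400L^2)$. All expectations in this step are conditional on $\past_s$.

Let $\nu$ be the first $i\leq A$ with $Z_1+\cdots+Z_{i-1}\geq1/100$, or $\nu=A$ if there is none. This is a stopping time for $(\blocks_i)$. On failure, $\nu=A$ and $\sum_{i\leq\nu}Z_i<1/100$. On success, $\sum_{i\leq\nu}Z_i\leq1/100+2L^2$.

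Multiply Eq.\ \ref{eqn:hybrid} by the indicator of $\{\nu\geq i\}\in\blocks_{i-1}$, sum over $i$, and take expectations. Using Cauchy--Schwarz and $\sum_la_l^2\leq X^2$, we obtain
\[
V_0-\E V_\nu\leq eA\sqrt{1/100+2L^2\pi}+er\sqrt A .
\]
On the other hand, Eq.\ \ref{eqn:response} gives $V_0\geq\beta A-r\sqrt A$. Since $V_\nu=0$ on failure, it also gives $\E V_\nu\leq\beta A\pi+r\sqrt A$. Dividing by $A$,
\[
\frac{1-\pi}{2}\leq e\sqrt{1/100+2L^2\pi}+\frac{2+e}{50}.
\]
If $\pi\leq1/(400L^2)$, the left side exceeds $0.49$ and the right side is below $0.43$. This proves the claim.

{\em Step 4: all windows.} Let $J=\lceil400L^2\ln(4N^2)\rceil$ and $M=J(A+1)$, which satisfies the stated bounds. An interval $(s,s+Mh]$ consists of $J$ consecutive windows, and the success of each is determined by the time it ends. By Step 3, the probability that all of them start at regular times and all fail is at most $(1-1/(400L^2))^J\leq1/(4N^2)$.

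There are at most $N^2$ pairs $(s,h)$. Together with Step 1, this shows that with probability at least $1/4$ every such interval contains a successful window. That window supplies the required triples. $\Box$

\subsection{Each range of scales uses up a dimension}

The rest of the argument is linear algebra. Alertness at a long scale provides a vector which stays in the chain for a long time. We find a shorter interval during which that vector takes in almost nothing new, and factor it out. This lowers the rank while hardly affecting alertness on the shorter interval.

\begin{lemma}
\label{lem:peel}
Let $k,L\geq1$ and $Q=\lceil3200k^2L^2\ln(1600L^2M)\rceil$. If an interval of length $N$ carries an $(M,L,1/10)$-alert chain of rank at most $k$, then $N<M(MQ)^k$.
\end{lemma}

\paragraph{Proof} Suppose $N\geq M(MQ)^k$. Put $\gamma=1/(40kL)$, so that $(1+\gamma^2)^Q>1600L^2M$. For $0\leq j\leq k$ let
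\[
N_j=M(MQ)^{k-j},\qquad L_j=(1+\gamma)^jL\leq2L,\qquad\epsilon_j=\tfrac1{10}-2jL\gamma\geq\tfrac1{20}.
\]
We show by induction that some interval of length $N_j$ carries an $(M,L_j,\epsilon_j)$-alert chain of rank at most $k-j$. For $j=0$, take an initial part of the given interval. The case $j=k$ is a contradiction, since a chain of rank 0 on an interval of length $M$ fails the condition for $h=1$.

Assume the statement for some $j<k$, on the interval $(a,a+N_j]$. Apply alertness to the whole interval, with $h=N_j/M=QN_{j+1}$. One of the triples gives a time $t_*$ and a vector $\phi\in K_{t_*+h}$ with
\[
\|\phi|_{(a,t_*]}\|^2\geq\frac1{400M},\qquad\|\phi\|^2\leq4L^2 .
\]
Cut $(t_*,t_*+h]$ into $Q$ pieces of length $N_{j+1}$. Across all of them, $\|\phi|_{(a,t]}\|^2$ grows by a factor of at most $1600L^2M$. Across some piece $I'=(a_1,a_2]$ it must therefore grow by a factor of at most $1+\gamma^2$. Writing $v=\phi|_{(a,a_1]}\neq0$, we have
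\begin{equation}
\|\phi|_{I'}\|\leq\gamma\|v\| .
\label{eqn:quiet}
\end{equation}

For $t\in I'$ and $\psi\in K_t$ define
\[
\Pi\psi=\psi|_{(a_1,t]}-\frac{\langle\psi|_{(a,a_1]},v\rangle}{\|v\|^2}\,\phi|_{(a_1,t]} .
\]
The map $\Pi$ is linear and commutes with restriction, so the spaces $\Pi K_t$ form a chain on $I'$. It annihilates the non-zero vector $\phi|_{(a,t]}\in K_t$, so the new chain has rank at most $k-j-1$.

It remains to check alertness. Take a subinterval of $I'$ as in the definition, with triples $(t_i,\omega_i,\phi_i)$ for the old chain, and replace each $\phi_i$ by $\Pi\phi_i$. By Eq.\ \ref{eqn:quiet}, $\|\Pi\phi_i\|\leq(1+\gamma)L_j=L_{j+1}$. Also,
\[
|\langle\Pi\phi_i,\omega_i\rangle-\langle\phi_i,\omega_i\rangle|\leq2L\,\frac{|\langle\phi,\omega_i\rangle|}{\|v\|}.
\]
The $\omega_i$ are orthonormal and supported in $I'$. By Bessel's inequality and Eq.\ \ref{eqn:quiet}, the squares of the right sides sum to at most $(2L\gamma)^2$. Hence $(\sum_i\langle\Pi\phi_i,\omega_i\rangle^2)^{1/2}\geq\epsilon_j-2L\gamma=\epsilon_{j+1}$. $\Box$

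\subsection{Proof of Theorem \ref{thm:lower}}
\label{sec:finish}

By Lemmas \ref{lem:rank} and \ref{lem:alert}, some path has a chain which is both alert and of rank at most $k$. If $M\leq N$, then $1600L^2M\leq N^2$ and so $Q\leq Ck^2L^2\ln N$. Lemma \ref{lem:peel} then gives
\begin{equation}
N^{1/(k+1)}\leq MQ\leq Ck^2L^4(\rho+L^2\ln N)\ln^2N .
\end{equation}
If $M>N$, the inequality between the outer terms follows directly from the bound on $M$. In either case $\rho$ is at least the expression in parentheses in Eq.\ \ref{eqn:lower}.

Now take $\lceil m/2\rceil$ consecutive stretches of length $N$, starting at time 1. In each in turn, choose means which attain $\rho$ given the means already chosen. Later choices do not affect the error in earlier stretches. After the last stretch, keep the mean constant. The first stretch uses at most one switch and each of the others at most two, for a total of at most $m$. Adding the errors proves the theorem. $\Box$

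{\em Remark 1:} The transformation $2\Phi-1$ serves only to keep the data bounded. With $\vartheta(\mu)=\mu$, the same proof bounds the expected squared error for a piecewise-constant mean in Gaussian white noise.

\section{An Ensemble Which Attains the Bound}
\label{sec:upper}

\subsection{Nested smoothers}

Fix $b\geq100$. The ensemble has $k$ experts, which are exponential smoothers with rates $\eta_j=b^{-j}$. They start from 0, and after an observation $y$ they are updated by
\begin{equation}
x_j'=x_j+\eta_j(y-x_j),\qquad j=1,\ldots,k.
\end{equation}
The vector $x\in[-1,1]^k$ is the entire state. No weights are stored.

To forecast, begin with the slowest expert and let each faster one correct the result:
\begin{equation}
P_k(x)=x_k,\qquad P_j(x)=P_{j+1}(x)+\kappa_j\big(x_j-P_{j+1}(x)\big),\qquad\fc=P_1(x).
\end{equation}
The correction $\kappa_j$ is a soft threshold with a rounded corner. To define it, put
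\[
\Lambda=6+\ln n,\qquad\delta=\frac1{e^\Lambda-1},\qquad\sigma_j=\sqrt{\eta_j},\qquad\theta_j=2\Lambda\sigma_j .
\]
Then $\kappa_j$ is the odd function with derivative
\begin{equation}
\kappa_j'(d)=\min\left\{1,\ \delta\left(e^{|d|/\sigma_j-\Lambda}-1\right)_+\right\}.
\end{equation}
This derivative is continuous, equal to 0 for $|d|\leq\theta_j/2$, and equal to 1 for $|d|\geq\theta_j$. So expert $j$ is ignored while its disagreement with the slower experts is no more than noise would produce. Otherwise it pulls the forecast to within $\theta_j$ of its own.

\begin{theorem}
\label{thm:upper}
Let $b\geq100$ and $b^k\leq n^5$. The nested smoothers have dimension at most $k$ and gain at most 2. For every $m\geq0$,
\begin{equation}
R_m\leq C\left((m+1)\,k\,b+\frac n{b^k}\right)\ln^3n .
\end{equation}
\end{theorem}

\subsection{Stability}

We will use the numerical facts
\[
\sigma_j\leq\frac1{10},\qquad\eta_j\leq\frac{\theta_j}{120},\qquad\eta_j\leq\frac{\theta_j^2}{144},\qquad\sum_{i>j}\theta_i\leq\frac{\theta_j}9 .
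\]

\begin{lemma}
\label{lem:gradient}
For every $w\in\R^k$ we have $|P_j(w)-w_j|\leq\theta_j$. The gradient $\nabla P_j(w)$ is a probability vector. It is supported on indices $i\geq j$ for which $|w_i-P_j(w)|\leq\sum_{l\geq j}\theta_l$.
\end{lemma}

\paragraph{Proof} Use downward induction on $j$, the case $j=k$ being clear. Let $d=w_j-P_{j+1}(w)$. Then $|P_j-w_j|=|d-\kappa_j(d)|\leq\theta_j$. The gradient $\nabla P_j$ is a mixture of the $j$th coordinate vector and $\nabla P_{j+1}$, with weights $\kappa_j'(d)$ and $1-\kappa_j'(d)$. The second weight is non-zero only if $|d|<\theta_j$, and in that case $|P_j-P_{j+1}|\leq\theta_j$. $\Box$

It follows that
\begin{equation}
|P_j(w)-P_j(\tilde w)|\leq\max_{i\geq j}|w_i-\tilde w_i| .
\label{eqn:sup}
\end{equation}
Each smoother weights the past by a decreasing sequence with sum at most 1. Hence
\[
|\fc_t(y)-\fc_t(\tilde y)|\leq\max_{1\leq l<t}\ \frac1l\sum_{i=1}^l|y_{t-i}-\tilde y_{t-i}| .
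\]
The one-sided maximal operator on the right has norm at most 2 on square-summable sequences \cite{HL}. This proves the bound on the gain, uniformly in $k$.

\subsection{Regret bounds for the nested smoothers}

Write $\rates=(\eta_1,\ldots,\eta_k)$. Suppose $f:\R^k\to\R$ is continuous, and that on every line $s\mapsto w+s\rates$ it is non-decreasing and has a zero. Define its potential by
\[
\mathcal V[f](w)=\max_{s_0}\ 2\int_{s_0}^0f(w+s\rates)\,ds\ \geq0 .
\]
The maximum is attained at any $s_0$ with $f(w+s_0\rates)=0$. Consequently, for real $S$,
\begin{equation}
\mathcal V[f](w+S\rates)-\mathcal V[f](w)=2\int_0^Sf(w+s\rates)\,ds .
\label{eqn:along}
\end{equation}

For $j<k$ let $d_j(w)=w_j-P_{j+1}(w)$. By Lemma \ref{lem:gradient}, along these lines $P_j$ has slope in $[\eta_k,\eta_j]$ and $d_j$ has slope in $[\eta_j-\eta_{j+1},\eta_j]$.

Fix a level $u\in[-1,1]$, and put $\xi_j=x_j-u$ and $D_j=\xi_{j+1}-\xi_j/b$. We use three non-negative functions of the state:
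\[
U_j=\mathcal V[\kappa_j\circ d_j],\qquad W_j=\mathcal V[P_j-u],\qquad G_j=\frac{4\theta_j^2}{\eta_{j+1}}\ln\left(1+\frac{D_j^2}{16\theta_j^2}\right).
\]
Here $U_j$, $D_j$ and $G_j$ are defined for $j<k$. The first potential shows that a correction does almost no harm. The second compares $P_j$ with $u$. The third pays for the wait until expert $j+1$ has caught up.

\begin{lemma}
\label{lem:step}
Suppose the observation $y\in[-1,1]$ takes the state from $x\in[-1,1]^k$ to $x'$. With $P_j$, $\xi_j$ and $D_j$ evaluated at $x$,
\begin{align}
(y-P_j)^2-(y-P_{j+1})^2&\leq U_j(x)-U_j(x')+\Lambda/n &&(j<k),\label{eqn:U}\\
(y-P_j)^2-(y-u)^2&\leq W_j(x)-W_j(x')-\xi_j^2/2+2\theta_j^2&&(j\leq k),\label{eqn:W}\\
0&\leq G_j(x)-G_j(x')+\xi_j^2/4-2\theta_j^2\mathbf 1_{\{|D_j|\geq4\theta_j\}}&&(j<k).\label{eqn:G}
\end{align}
\end{lemma}

\paragraph{Proof} Fix $j$, and drop this subscript from $\kappa$, $\sigma$, $\theta$ and $\xi$. Put $S=y-x_j$, so $|S|\leq2$. Split the update into two moves:
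\[
z=x+S\rates,\qquad x'=z+v,\qquad v_i=\eta_i(x_j-x_i).
\]
Eq.\ \ref{eqn:along} describes the first move. For the second, choose $s_0$ with $f(x'+s_0\rates)=0$. Then
\begin{equation}
\mathcal V[f](x')-\mathcal V[f](z)\leq2\int_{s_0}^0\big(f(z+v+s\rates)-f(z+s\rates)\big)\,ds .
\label{eqn:across}
\end{equation}
To bound the integrand we differentiate $f$ in $\lambda$ at the points $w=z+\lambda v+s\rates$, where $0\leq\lambda\leq1$ and $s$ lies between $s_0$ and 0. Note that $v_j=0$. At all these points,
\begin{equation}
|w_i-x_i|\leq\eta_i(|s_0|+4)\qquad\text{for every }i .
\label{eqn:near}
\end{equation}

{\em Proof of Eq.\ \ref{eqn:U}.} Write $d=d_j(x)$ and $\tilde d=d_j(x')$. By Eq.\ \ref{eqn:sup}, $|d-\tilde d|\leq3\eta_j\leq\theta/40$. We first show that $U_j(x')\leq U_j(z)$.

If $|\tilde d|\leq\theta/2$, then $U_j(x')=0$ and there is nothing to prove. Otherwise choose $s_0$ with $d_j(x'+s_0\rates)=0$. Then $|s_0|\leq|\tilde d|/(\eta_j-\eta_{j+1})$, so
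\[
\zeta:=\eta_{j+1}(|s_0|+4)\leq|\tilde d|/99+\theta/3000 .
\]
Let $i$ be in the support of $\nabla P_{j+1}(w)$. Lemma \ref{lem:gradient} and Eqs.\ \ref{eqn:sup} and \ref{eqn:near} give $|x_i-P_{j+1}(x)|\leq\theta/9+2\zeta$. Therefore
\[
|(x_j-x_i)-\tilde d|\leq\theta/9+2\zeta+\theta/40<|\tilde d| ,
\]
and $v_i$ has the sign of $\tilde d$. If $\tilde d>0$, then $s_0<0$ and $d_j(w)$ is non-increasing in $\lambda$. If $\tilde d<0$, then $s_0>0$ and $d_j(w)$ is non-decreasing in $\lambda$. In both cases the right side of Eq.\ \ref{eqn:across} is at most 0.

Now consider the first move. For $\theta/2\leq|d|\leq\theta$, integration gives $|\kappa(d)|=\sigma\kappa'(d)-\delta(|d|-\theta/2)$. So $\kappa'(d)\leq|\kappa(d)|/\sigma+\Lambda\delta$ in that range. The same bound is trivial for smaller $|d|$ and follows by monotonicity for larger $|d|$. Moreover $\ln(\kappa'+\delta)$ is $(1/\sigma)$-Lipschitz, and $e^{2\eta_j/\sigma}=e^{2\sigma}\leq3/2$. Thus within distance $2\eta_j$ of $d$,
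\[
\kappa'\leq\tfrac32\big(|\kappa(d)|/\sigma+(\Lambda+1)\delta\big).
\]
By Eq.\ \ref{eqn:along} and $S^2\leq4$,
\[
U_j(z)-U_j(x)\leq2S\kappa(d)+6\sigma|\kappa(d)|+6\eta_j(\Lambda+1)\delta\leq2S\kappa(d)+d\,\kappa(d)+\Lambda/n .
\]
The last step holds because $\kappa(d)\neq0$ implies $|d|\geq\Lambda\sigma\geq6\sigma$. Finally $y-P_{j+1}=S+d$, so the left side of Eq.\ \ref{eqn:U} equals
\[
\kappa(d)^2-2(S+d)\kappa(d)\leq-2S\kappa(d)-d\,\kappa(d).
\]
Combining these bounds gives Eq.\ \ref{eqn:U}.

{\em Proof of Eq.\ \ref{eqn:W}.} Expanding the squares,
\[
(y-P_j)^2-(y-u)^2=(x_j-P_j)^2-\xi^2-2S(P_j-u).
\]
The first term is at most $\theta^2$. By Eq.\ \ref{eqn:along}, $W_j(z)-W_j(x)\leq2S(P_j-u)+4\eta_j$. If $j=k$, the second move leaves $W_j$ unchanged.

If $j<k$, put $H=|\xi|+2\theta$. At the zero $s_0$ we have $|x_j'+s_0\eta_j-u|\leq\theta$, so $\eta_j(|s_0|+4)\leq H$. An index $i>j$ in the support of $\nabla P_j(w)$ has $|w_i-w_j|\leq19\theta/9$, by Lemma \ref{lem:gradient}. Eq.\ \ref{eqn:near} then gives $|x_j-x_i|\leq19\theta/9+1.01H\leq3H$, so $|v_i|\leq3\eta_{j+1}H$. By Eq.\ \ref{eqn:across},
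\[
W_j(x')-W_j(z)\leq6|s_0|\eta_{j+1}H\leq0.06H^2\leq0.12\,\xi^2+0.48\,\theta^2 .
\]
Since $4\eta_j\leq\theta^2/36$, these bounds add up to Eq.\ \ref{eqn:W}.

{\em Proof of Eq.\ \ref{eqn:G}.} The observation cancels from the update of $D_j$:
\[
D_j(x')=(1-\eta_{j+1})D_j+\eta_{j+1}(1-1/b)\,\xi .
\]
By convexity, $D_j(x')^2-D_j^2\leq\eta_{j+1}(\xi^2-D_j^2)$. Concavity of the logarithm then gives
\[
G_j(x')-G_j(x)\leq4\theta^2\,\frac{\xi^2-D_j^2}{16\theta^2+D_j^2}\leq\frac{\xi^2}4-2\theta^2\mathbf 1_{\{|D_j|\geq4\theta\}} .\qquad\Box
\]

\paragraph{Proof of Theorem \ref{thm:upper}} Only the regret bound remains. Consider an interval on which the comparison sequence is constant, equal to $u$. For the analysis, divide the interval into phases, starting with phase 1. Phase $j<k$ gives way to phase $j+1$ as soon as the state satisfies
\begin{equation}
|\xi_j|<4\theta_j\qquad\text{and}\qquad|D_j|<4\theta_j .
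\label{eqn:handover}
\end{equation}
Phases may be empty, and the interval may end during any of them. In phase $j$ use the potential
\[
\Psi_j=U_1+\cdots+U_{j-1}+W_j+G_j,\qquad\text{with }G_k=0 .
\]

Add Eq.\ \ref{eqn:U} for the indices below $j$, Eq.\ \ref{eqn:W} for $j$, and, if $j<k$, Eq.\ \ref{eqn:G} for $j$. During a phase $j<k$, one of the conditions in Eq.\ \ref{eqn:handover} fails, so the terms in $\xi_j^2$ and $\theta_j^2$ have a non-positive sum. Every step of phase $j$ therefore satisfies
\begin{equation}
(y-\fc)^2-(y-u)^2\leq\Psi_j(x)-\Psi_j(x')+k\Lambda/n+2\theta_k^2\mathbf 1_{\{j=k\}} .
\label{eqn:telescope}
\end{equation}

It remains to bound the initial potential and its increases between phases. Bounding each integral by its length times its largest integrand gives
\[
W_j\leq\frac{2(|\xi_j|+\theta_j)^2}{\eta_j},\qquad U_j\leq\frac{2d_j^2}{\eta_j-\eta_{j+1}} .
\]
Since $|D_j|\leq3$ and $b^k\leq n^5$, we also have $G_j\leq16b\Lambda^2\ln(1+b^k)\leq80b\Lambda^3$. At the start of the interval $|\xi_1|\leq2$, so $\Psi_1\leq Cb\Lambda^3$.

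When Eq.\ \ref{eqn:handover} holds, $|\xi_{j+1}|\leq5\theta_j$ and $|d_j|\leq10\theta_j$. As $\theta_j^2/\eta_{j+1}=4b\Lambda^2$,
\[
\Psi_{j+1}-\Psi_j\leq U_j+W_{j+1}+G_{j+1}\leq Cb\Lambda^3 .
\]
The potentials are non-negative. Summing Eq.\ \ref{eqn:telescope}, the regret on an interval of length $l$ is at most $Ckb\Lambda^3+l(k\Lambda/n+8\Lambda^2b^{-k})$. Add this over the at most $m+1$ intervals and use $\Lambda\leq10\ln n$. $\Box$

\subsection{How fast the state must grow}

\begin{corollary}
\label{cor:rates}
Let $R^*(n,m,k,L)$ be the infimum of $R_m$ over forecasters with dimension at most $k$ and gain at most $L$.
\begin{enumerate}
\item If $1\leq k\leq\ln n$, $1\leq m\leq n$ and $L\geq2$, then $R^*\leq Ck\,m(n/m)^{1/(k+1)}\ln^3n$.
\item If $k,m\geq1$ are fixed and $2\leq L\leq n^{o(1)}$, then $R^*=n^{1/(k+1)+o(1)}$.
\item Fix $a>0$. Forecasters whose gain and regret $R_1$ are both at most $(\ln n)^a$ have dimension at least
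\[
\frac{1-o(1)}{6a+5}\cdot\frac{\ln n}{\ln\ln n}.
\]
Conversely, for large $n$ there is a forecaster of dimension at most $\lceil\ln n/\ln\ln n\rceil$ and gain at most 2 with $R_m\leq C(m+1)\ln^5n$ for all $m$ at once.
\end{enumerate}
\end{corollary}

\paragraph{Proof} For the first part, take $b=\max\{100,(n/m)^{1/(k+1)}\}$ in Theorem \ref{thm:upper}. Then $b^k\leq n^5$ and $n/b^k\leq mb$. Combining this with Theorem \ref{thm:lower} gives the second part.

For the third part we may assume $k\leq\ln n$. Theorem \ref{thm:lower} with $m=1$ gives $n^{1/(k+1)}\leq C(\ln n)^{6a+5}$, and we take logarithms. For the converse, take $k=\lceil\ln n/\ln\ln n\rceil$ and $b=\max\{100,\ln n\}$ in Theorem \ref{thm:upper}. $\Box$

{\em Remark 2:} Restarting the last forecaster on blocks of doubling length removes the need to know $n$. The result is a growing ensemble with $O(\ln t/\ln\ln t)$ experts at time $t$, gain at most 2, and regret $O((m+\ln n)\ln^5n)$.

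{\em Remark 3:} The gain cannot be omitted from Theorem \ref{thm:lower}. Round the observations to multiples of $1/n$ before giving them to the last forecaster of the corollary. By Eq.\ \ref{eqn:sup}, the total loss changes by $O(1)$. The rounded history can be coded as one integer, so the dimension is now 1, but the forecasts are discontinuous.

Next multiply each forecast by $\chi=\min\{1,n^7\varrho\}$, where $\varrho$ is the least distance from a past observation to a rounding boundary. The gain becomes at most $n^8$. The dimension is still 1, since the state can be twice the code plus $\chi$. For the series used in \S\ref{sec:lower}, the densities of the $y_t$ are uniformly bounded in $L^2$, so $\chi$ ever falls below 1 with probability $O(n^{-2})$. The expected squared error thus remains $O((m+1)\ln^5n)$. Some power of $L$ must therefore appear in the second inequality of Eq.\ \ref{eqn:lower}.

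\section{Example: One Structural Break}
\label{sec:example}

Suppose a series is white noise around a level which changes once, at an unknown date and by an unknown amount. A well-tuned exponential smoother has cumulative squared error of order $\sqrt n$ in estimating the level. Theorem \ref{thm:lower} shows that no stable rule with one state variable improves this exponent, whatever nonlinearity or schedule of learning rates it uses. With a second variable, such as an adaptive learning rate, the best exponent is $1/3$. With a third it is $1/4$.

The lower bound also applies to richer comparison classes, as long as they contain the constant forecasts. Consider autoregressions of order 12, which \cite{SJKC} use for GDP growth. With an intercept, a least-squares expert stores at most 91 entries of a Gram matrix, 13 cross-products and one weight. The experts share 12 lagged observations. An ensemble capped at $q$ experts, with a fixed replacement schedule and continuous updates, thus has dimension at most $105q+12$. For any fixed $q$, either its regret against a single break or its gain is at least a positive power of $n$.

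These are statements about rates. We have not optimized the constants, and the bounds say nothing useful about a few hundred quarterly observations.

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}

The closest work asks how few restarted learners are enough. Hazan and Seshadhri \cite{HS} obtain polylogarithmic regret on every interval, for exp-concave losses, with $O(\ln n)$ live experts. Pruning of this kind appears earlier in source coding \cite{WK}, and Gy\"orgy, Linder and Lugosi \cite{GLL} give a general trade-off between the number of experts and the regret bound. Lu and Hazan \cite{LH} use $O(\epsilon^{-1}\ln\ln n)$ experts to get regret $O(\epsilon^{-1}l^\epsilon\ln n)$ on intervals of length $l$. They also identify limits of that technique, but their impossibility result concerns the recursion used to analyze it. Theorem \ref{thm:lower} makes no assumption that the forecaster is built from experts. Mourtada and Maillard \cite{MM} sharpen the aggregation step of \cite{SJKC}, taking the growing set of experts as given.

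Several ideas in the upper bound are borrowed. Accepting a long window until a shorter one contradicts it is the principle of Lepski's method \cite{Lepski,GN}, and Belomestny and Spokoiny \cite{BS} apply it in smooth stages. Kapralov and Panigrahy \cite{KP} stack predictors based on discounted sums at geometrically spaced time scales. They use a response with an exponentially small tail, so that each layer does almost no harm, and Eq.\ \ref{eqn:U} follows their idea. Aggregation over forgetting factors is also studied in \cite{WGY}. What Theorem \ref{thm:upper} adds is the optimal exponent on every sequence, with exactly $k$ stored numbers and a gain independent of $k$.

Lower bounds with no restriction on memory are only logarithmic per change point; see \cite{GIZ}. Bounds which do restrict memory usually count discrete states or bits \cite{DF,PR}. Such counts do not limit the number of real variables, since one variable can hold many bits.

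The Borsuk--Ulam theorem is a standard tool for lower bounds on continuous encodings \cite{DHM}, and \cite{Alvarez} bounds the dimension of a state which must support later updates of a predictor. For linear time-varying systems, the link between state dimension and the rank of the map from past to future is classical \cite{DV}. Lemma \ref{lem:rank} is a local version of these ideas. The main new steps are Lemmas \ref{lem:alert} and \ref{lem:peel}, which derive a large rank from a bound on error, with no prescribed input--output map to approximate.

\subsection{Conclusion}

For stable forecasters with $k$ state variables, the cost of a level shift is $n^{1/(k+1)}$ up to logarithmic factors. Several questions remain. We have not determined the right powers of $L$ and $\ln n$. The lower bound is for deterministic forecasters, and internal randomization may change the exponent. We also do not know how the required dimension scales with the number of parameters in a richer model class.

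The results support the methodological argument of \cite{SJKC}, in a precise and qualified form. When the level is constant, one number summarizes the past well enough for all time. When it can shift, no stable summary of fixed size achieves subpolynomial regret. The necessary growth is slow, of order $\ln n/\ln\ln n$ for polylogarithmic regret, and an ensemble of simple experts with different memory lengths achieves it.

\end{document}
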